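# Distance and Equivalence between Finite State Machines and Recurrent Neural Networks: Short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automaton extracted from a recurrent neural network language model (RNN-LM) is informative only if it is close to the network. Marzouk and de la Higuera showed that this is hard to check: (a) for ReLU networks, equivalence with a probabilistic automaton is undecidable, and it is EXP-hard over a finite support; (b) for consistent networks with any computable activation, comparing the Chebyshev distance with a threshold is NP-hard over a finite support. We give short proofs of these results and of their companion statements, directly from the halting problem and 3-SAT. For (a), a single identity on ReLU units replaces the Siegelmann–Sontag theorem. For (b), the automaton is a disjoint union of paths, and all we need from the network is that it gives every string a small weight. A variant shows that (b) holds even for the network whose parameters are all zero.

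**Keywords:** recurrent language models, probabilistic automata, undecidability, NP-hardness.

## 1 Introduction

One way to interpret a trained recurrent network is to replace it with a finite state machine and study the machine. One must then ask whether the two models agree and, if they do not, how far apart they are. Marzouk and de la Higuera [1] (see also [2]) obtained the following answers.

**(a) For single-layer RNN-LMs with ReLU activation:**

- Equivalence with a deterministic probabilistic automaton is undecidable, so no distance can be computed exactly.
- It is undecidable whether a cut-point language of the network meets a regular language.
- Equivalence over a finite support is EXP-hard.

**(b) For consistent RNN-LMs with any computable activation:**

- It is decidable whether the Chebyshev distance to a probabilistic automaton exceeds a positive threshold.
- The same question over a finite support is NP-hard.

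This article proves all of these statements. Their difficulty lies in two places, and we simplify both.

The first is the simulation of Turing machines behind (a), which [1] imports from Siegelmann and Sontag [3]. We prove the simulation directly. If the scanned symbol is stored with the control state, the next configuration is a *linear* function of one layer of ReLU units. No intermediate stack machine, clock or intermediate activation function is needed.

The second is the reduction behind (b), the longest proof in [1]. There the automaton tracks the truth value of a clause while imitating the network. Its weights are calculated in three ranges of lengths, and a parameter is tuned to place the largest discrepancy at the right length. We make the network negligible on every string, so that there is nothing to imitate. The automaton only has to choose a clause and output a random assignment satisfying it.

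Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 prove (a) and (b), and can be read independently.

## 2 Related works

### 2.1 Simulation of Turing machines by RNNs

Siegelmann and Sontag [3] simulate stack machines by networks with saturated linear activation. They give a construction with four stages per step, and a more delicate real-time construction; Bates [4] describes both. Other simulations include those of Chung and Siegelmann [5] and of Merrill et al. [6], the latter with a feedforward network inside the recurrence. We take two ideas from [3]: coding a stack as a point of a Cantor set, and switching a unit off by a negative offset.

Chen et al. [7] transfer the simulation of [3] to ReLU language models, by writing a saturated unit as a difference of two ReLU units and absorbing that difference into the recurrent matrix. We use this device too. Once the simulation is available, our reductions in Section 4 follow [7] and [1]. The enumeration in Theorem 5.1 is also theirs, and is included for completeness.

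### 2.2 Hardness of comparing probabilistic automata

Casacuberta and de la Higuera [8] proved that finding the most probable string of a probabilistic automaton is NP-hard. The idea of making the weight of a string count satisfied clauses comes from their work, on which the reduction in [1] is based. Lyngsø and Pedersen [9] used the most probable string problem to show that comparing hidden Markov models in the $\ell_\infty$ norm is NP-hard. Section 5 applies the same principle to networks.

Our automaton is a mixture of uniform distributions on subcubes. Encoding clauses by such mixtures is a known device, used for example by Feng et al. [10] for the total variation distance. None of the theorems mentioned in this section is assumed below.

## 3 Definitions and Notations

Let $\Sigma$ be a finite alphabet and let $\#\notin\Sigma$ be a marker. A *weighted language* is a map $f:\Sigma^*\to\mathbb R$. It is *consistent* if it is a probability distribution. Its *cut-point language* at $c$ is $\{w: f(w)\ge c\}$. Two models are *equivalent* if they define the same weighted language. The *Chebyshev distance* between $f$ and $f'$ is $\sup_w|f(w)-f'(w)|$.

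**Definition 3.1** ([7, 1]). An *RNN-LM* $R$ with computable activation $\sigma:\mathbb Q\to\mathbb Q$ is given by rational matrices $W,O$ and rational vectors $h^{(0)}$, $O'$ and $W'_a$ for $a\in\Sigma\cup\{\#\}$. For $w=w_1\cdots w_n$, put $w_0=w_{n+1}=\#$ and

$$h^{(t+1)}=\sigma\big(Wh^{(t)}+W'_{w_t}\big),\qquad \pi_t=\operatorname{softmax}_2\big(Oh^{(t)}+O'\big),\qquad R(w)=\prod_{t=1}^{n+1}\pi_t(w_t).$$

Here $\sigma$ acts coordinatewise and $\operatorname{softmax}_2(y)(a)=2^{y_a}/\sum_b2^{y_b}$. The coordinates of $Oh^{(t)}+O'$, indexed by $\Sigma\cup\{\#\}$, are called *logits*. We write $\operatorname{ReLU}(x)=\max(x,0)$.

Thus $R$ draws symbols until it draws $\#$. **If the stopping probability $\pi_t(\#)$ is always at least some fixed $\eta>0$, then $R$ is consistent**, because the probability of surviving $n$ draws is at most $(1-\eta)^n$.

**Automata.** A weighted finite automaton (WFA) has rational initial, transition and final weights. The weight of a path is the product of its initial, transition and final weights. The weight of a string is the sum over the paths that it labels. In a *probabilistic* automaton (PFA), the weights are nonnegative, the initial weights sum to 1, and at each state the outgoing weights and the final weight sum to 1. A *DPFA* is a PFA with one initial state and at most one transition per state and letter.

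**Turing machines.** Our machines are deterministic and have one two-way infinite tape over $\{0,1\}$, on which all but finitely many cells hold 0. The transition function is
$$\delta:Q\times\{0,1\}\to Q\times\{0,1\}\times\{-1,+1\}.$$
The halting state differs from the initial state and is never left. Given a machine and an input, $T\in\{1,2,\dots,\infty\}$ is the time at which the halting state is entered. Any Turing machine can be put in this form with polynomial overhead, by coding symbols as blocks of bits.

We use three textbook hardness results [11, 12, 13].

1. It is undecidable whether $T<\infty$.
2. Deciding whether $T\le m$, given the machine, its input and $m\ge1$ in binary, is EXP-complete.
3. 3-SAT, with three distinct variables in each clause, is NP-complete.

## 4 Results for general RNN-LMs with ReLU activation

### 4.1 Turing completeness: a direct construction

**Theorem 4.1.** *From a Turing machine and its input, one can construct in polynomial time a rational recurrence*
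$$h^{(t+1)}=\operatorname{ReLU}(Wh^{(t)}+v)$$
*with $14|Q|$ neurons, together with $h^{(0)}$, such that the sum $H_t$ of two designated coordinates of $h^{(t)}$ is $0$ for $t<T$ and $1$ for $t\ge T$.*

*Proof.* **Configurations.** For each $p\in Q\times\{0,1\}$, let $e_p=1$ if $p$ is the current pair (state, scanned bit), and let $e_p=0$ otherwise. For $d=\pm1$, code the tape on side $d$ of the head by
$$x_d=\sum_{i\ge1}2\,b_{d,i}\,3^{-i}\in[0,1],$$
where $b_{d,i}$ is the bit at distance $i$ on that side. The configuration is the rational vector $z=\big((e_p)_p,\,x_{-1},\,x_{+1}\big)$.

We have $x_d\le\frac13$ if $b_{d,1}=0$, and $x_d\ge\frac23$ if $b_{d,1}=1$. Hence the bit $b_{d,1}$ equals
$$\tau_d=\operatorname{ReLU}(3x_d-1)-\operatorname{ReLU}(3x_d-2).$$
If the current pair is $p$ and $\delta(p)=(q,b,d)$, the next configuration $z'$ is given by
$$e'_{(q,1)}=\tau_d,\qquad e'_{(q,0)}=1-\tau_d,\qquad x'_d=3x_d-2\tau_d,\qquad x'_{-d}=\frac{x_{-d}+2b}{3},\tag{1}$$
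with all other coordinates zero. For any pair $p$, let $F_p$ be the vector defined by (1). Its coordinates are fixed linear combinations of $1$, $x_{\pm1}$ and $\tau_{\pm1}$, and $z'=\sum_pe_pF_p$.

**Neurons.** For each $p$, take the neuron $\operatorname{ReLU}(e_p)=e_p$ and, for $d=\pm1$ and $j=0,1,2$, the six neurons
$$g_{p,d,j}=\operatorname{ReLU}\big(3x_d-j-3(1-e_p)\big)=e_p\operatorname{ReLU}(3x_d-j).\tag{2}$$
The second equality is immediate if $e_p=1$, and follows from $x_d\le1$ if $e_p=0$. These neurons form a vector $g(z)=\operatorname{ReLU}(Uz+v)$, for a fixed matrix $U$ and vector $v$. By (2),
$$e_px_d=\tfrac13\,g_{p,d,0},\qquad e_p\tau_d=g_{p,d,1}-g_{p,d,2}.$$
Substituting into $z'=\sum_pe_pF_p$ gives a fixed matrix $V$ with $z'=Vg(z)$. Therefore
$$g(z')=\operatorname{ReLU}\big(UV\,g(z)+v\big).$$

Let $z_t$ be the configuration at time $t$, and set $W=UV$ and $h^{(0)}=g(z_0)$. By induction, $h^{(t)}=g(z_t)$. The designated neurons are the two $e_p$ whose state is the halting state. The matrices are read off (1) and (2), and $z_0$ has polynomial bit length, so the construction takes polynomial time. ∎

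In the rest of this section $\Sigma=\{a\}$, and we use this recurrence with $W'_a=W'_\#=v$.

### 4.2 The equivalence problem

**Problem.** *Given a ReLU RNN-LM $R$ and a DPFA $\mathcal A$, decide whether $R(w)=\mathcal A(w)$ for all $w$.*

**Theorem 4.2.** *The equivalence problem is undecidable, even for consistent networks over one letter and a fixed one-state DPFA.*

*Proof.* Let $\mathcal A$ have one state, with a loop of weight $\frac12$ and final weight $\frac12$. Then $\mathcal A(a^n)=2^{-n-1}$.

Let $R$ be the network of Theorem 4.1 with logit $0$ for $a$ and logit $H_t$ for $\#$. Its stopping probability is $\frac12$ for $t<T$ and $\frac23$ for $t\ge T$, so it is consistent. Moreover,
$$R(a^n)=\mathcal A(a^n)\ \text{ for } n<T-1,\qquad R(a^{T-1})=\tfrac43\,\mathcal A(a^{T-1})\ \text{ if } T<\infty.\tag{3}$$
Hence $R$ and $\mathcal A$ are equivalent exactly when $T=\infty$. ∎

**Corollary 4.3.** *Equivalence with a PFA or a WFA is undecidable. For no metric on weighted languages can the distance between a ReLU RNN-LM and a DPFA, PFA or WFA be computed exactly, that is, in a form that can be tested for zero.*

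*Proof.* A DPFA is both a PFA and a WFA, and a metric vanishes exactly on equivalent pairs. ∎

### 4.3 Intersection of a cut-point language with a DFA

**Problem.** *Given a ReLU RNN-LM $R$, a rational $c$ and a deterministic finite automaton (DFA), decide whether the DFA accepts some $w$ with $R(w)\ge c$.*

**Theorem 4.4.** *The intersection problem is undecidable, even for $c=\frac1{16}$ and the DFA accepting $a^*$.*

*Proof.* Add to the network of Theorem 4.1 a neuron with
$$u_0=3,\qquad u_{t+1}=\operatorname{ReLU}(u_t+1-2H_t).$$
Give $a$ the logit $u_t$ and $\#$ the logit $0$, so that the stopping probability is $1/(1+2^{u_t})$.

If $T=\infty$, then $u_t\ge4$ for all $t\ge1$, and every string has weight at most $\frac1{17}$.

If $T<\infty$, then $u_t$ rises by unit steps until time $T$, and then falls by unit steps. It first reaches $0$ at time $s=2T+3$, having taken each positive integer value at most twice. Using $1+y\le\exp(y)$, we obtain
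$$R(a^{s-1})=\frac12\prod_{t=1}^{s-1}\frac1{1+2^{-u_t}}\ \ge\ \frac12\exp\Big(-2\sum_{j\ge1}2^{-j}\Big)=\frac{\exp(-2)}{2}>\frac1{16}.$$
So the cut-point language is nonempty exactly when the machine halts. ∎

### 4.4 The equivalence problem over a finite support

**Problem.** *Given a ReLU RNN-LM $R$, a DPFA $\mathcal A$ and an integer $m$ in binary, decide whether $R(w)=\mathcal A(w)$ whenever $|w|\le m$.*

**Theorem 4.5.** *This problem is EXP-hard, and hence so are its versions for PFAs and WFAs.*

*Proof.* The pair in Theorem 4.2 is constructed in polynomial time. By (3), its two members agree on all strings of length at most $m-1$ exactly when $T>m$. This is the complement of the bounded halting problem, and EXP is closed under complement. ∎

## 5 Results for consistent RNN-LMs with general activation functions

Fix any computable activation $\sigma$.

**Problem.** *Chebyshev distance threshold.*

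**Instance:** A consistent RNN-LM $R$ with activation $\sigma$, a consistent PFA $\mathcal A$ and a rational $c>0$.

**Question:** Is $|R(w)-\mathcal A(w)|>c$ for some string $w$?

In the *finite support* version, the instance also contains an integer $m$, and only strings with $|w|\le m$ are considered.

**Theorem 5.1.** *The Chebyshev distance threshold problem is decidable.*

*Proof.* All weights are effectively given real algebraic numbers, so they can be added and compared exactly. Enumerate the strings, and answer yes if a witness appears. Answer no if, with no witness found, the strings examined have total weight above $1-c$ under each model. In that case each remaining string has both of its weights in $[0,c)$, so it is not a witness. By consistency, the procedure terminates. ∎

### 5.1 The Chebyshev distance over a finite support

Let $\Psi$ be a 3-SAT formula with $n$ variables and $k$ clauses, each on three distinct variables. Repeating clauses if necessary, assume $k\ge3$. Let $\Sigma=\{0,1\}$. For $w\in\Sigma^n$, let $N_w$ be the number of clauses satisfied by $w$. Put
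$$\lambda=\frac1{7k\cdot2^{n-3}}.$$

**• Construction of a PFA $\mathcal A$.** To a pattern in $\{0,1,*\}^\ell$, associate a chain of $\ell+1$ states. If the $j$-th symbol of the pattern is a bit, step $j$ emits that bit with probability 1. If it is $*$, step $j$ emits each bit with probability $\frac12$. The last state has final weight 1, and the others have final weight 0.

Each clause gives seven patterns of length $n$: fix its three variables in one of the seven satisfying ways, and put $*$ elsewhere. Let $\mathcal A$ be the disjoint union of these $7k$ chains, with initial weight $\frac1{7k}$ on the first state of each.

As a mixture of distributions, $\mathcal A$ is consistent. Each chain generates every string matching its pattern with probability $2^{-(n-3)}$. A string of length $n$ matches exactly one pattern of each clause that it satisfies, and no pattern of the other clauses. Hence
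$$\mathcal A(w)=\lambda N_w\ \text{ if }|w|=n,\qquad \mathcal A(w)=0\ \text{ otherwise}.\tag{4}$$

**• Construction of an RNN $R$.** Take one neuron, and set every parameter to zero except the output bias $O'_\#=-(n+k)$. Whatever $\sigma$ is, the stopping probability is a positive constant, so $R$ is consistent. This constant is less than $2^{-n-k}<\lambda$, and it is the last factor of every $R(w)$. Hence
$$0<R(w)<\lambda\quad\text{for all }w.\tag{5}$$

**Theorem 5.2.** *For every computable activation, the Chebyshev distance threshold problem over a finite support is NP-hard, even for a binary alphabet and $m$ in unary. The problem without a length bound is also NP-hard.*

*Proof.* Take $\mathcal A$ and $R$ as above, $m=n$ and $c=(k-1)\lambda$. This instance is computed in polynomial time.

If $w\in\Sigma^n$ satisfies $\Psi$, then (4) and (5) give $\mathcal A(w)-R(w)>k\lambda-\lambda=c$.

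If $\Psi$ is unsatisfiable, then (4) and (5) place both $\mathcal A(w)$ and $R(w)$ in $[0,c]$ for every $w\in\Sigma^*$. Hence $|R(w)-\mathcal A(w)|\le c$. ∎

This completes the proof of (b). It is remarked in [1] that hardness persists for networks of fixed precision, whereas our bias has $O(\log(n+k))$ bits. Adding $n$ chains recovers that remark as well.

**Corollary 5.3.** *Theorem 5.2 holds even when the network is fixed to be the one-neuron network $R_0$ whose parameters are all zero.*

*Proof.* We have $R_0(w)=3^{-|w|-1}$, which is consistent. Multiply the initial weights of $\mathcal A$ by $(\frac23)^n$. For each $0\le\ell<n$, add the chain of the pattern $*^\ell$ with initial weight $\frac13(\frac23)^\ell$. The initial weights still sum to 1, so the result is a consistent PFA $\mathcal A_0$.

Put $r=3^{-n-1}$, $\mu=(\frac23)^n\lambda=\frac{24r}{7k}$ and $c=(k-1)\mu-r$. Since $k\ge3$, we have $c\ge\frac97r>r$.

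The difference $\mathcal A_0(w)-R_0(w)$ is zero for $|w|<n$, and lies in $(-r,0)$ for $|w|>n$. For $|w|=n$ it equals $\mu N_w-r$, which is at least $-r$. Its absolute value therefore exceeds $c$ exactly when $|w|=n$ and $N_w=k$. ∎

**Remarks.**

- **LSTMs and GRUs.** Both reductions set $O=0$, so the hidden state is never used. They apply to any architecture with an affine output layer followed by a softmax.
- **Finite precision.** The parameters of $R_0$ are exactly representable at any precision, and its language does not depend on the base of the softmax.

## 6 Conclusion and perspectives

The hardness results of Marzouk and de la Higuera follow from two elementary constructions. Identity (2) makes a step of a Turing machine linear in one layer of ReLU units, which gives undecidability and EXP-hardness. A mixture of seven subcubes per clause, compared with a uniformly small distribution, gives NP-hardness.

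The two kinds of hardness have different sources. In Theorems 4.2 and 4.5 the automaton is fixed, while in Corollary 5.3 the network is fixed. The first construction depends on ReLU being exactly piecewise linear, so it does not address the question, raised in [1], of equivalence for smooth activations such as the sigmoid.
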